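# Adaptive Control of Stochastic Hybrid Systems: Minimax Regret and the Price of Mean-Square Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown Markov jump linear system (MJS) with observed modes can be controlled with $\tilde O(\sqrt T)$ regret once a mean-square stabilizing controller is known. We show that this rate fails for switching systems in general, and we determine what replaces it. We consider piecewise affine systems whose switching depends on a random mode, on the state, and on one of $m$ discrete actions. If the optimal closed loop has tail index $\alpha\in(2,4]$, the minimax expected regret against the best causal policy is $m^{1-2/\alpha}T^{2/\alpha}$, up to logarithmic factors. Mean-square stabilizability guarantees only $\alpha>2$, so the exponent can be arbitrarily close to one. This already happens for a planar, open-loop mean-square stable MJS with Gaussian noise and one unknown scalar, after adding a single on/off switch or hiding the mode. The upper bound is attained on a single trajectory by an algorithm that rewards model uncertainty and penalizes the fourth power of the state. It also gives $\tilde O(\sqrt T)$ regret for the switched linear quadratic regulator.

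## 1 Introduction

Many plants change their dynamics abruptly: a component fails, a contact is made, or the controller selects another configuration. A basic question is whether such plants are harder to learn to control than linear time-invariant (LTI) ones, for which the optimal regret is of order $\sqrt T$ [4, 8].

Sattar et al. [1] gave an encouraging answer for Markov jump linear systems. They emphasized that the natural stability notion, mean-square stability (MSS), allows rare bursts and hence heavy-tailed states. They obtained $\tilde O(\sqrt T)$ regret nonetheless, and left the case of unobserved modes open. Their analysis rests on coupled Riccati equations, which make the optimal value function quadratic. This structure is lost as soon as the controller has a discrete choice, the switching depends on the state, or the mode is hidden.

The loss has statistical consequences, as the following heuristic suggests. Suppose an actuator has gain either $0$ or $\epsilon$. Finding out which takes input energy $\epsilon^{-2}$. A quadratic value function has slope of order $\|x\|$, so ignoring the actuator costs about $\epsilon^2\|x\|^2$ per step. Balancing the two costs gives $\sqrt T$ and uses only second moments. A general value function of quadratic growth can have slope of order $\|x\|^2$, even after smoothing by the noise. The balance is then between

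$$\epsilon^{-2}\qquad\text{and}\qquad T\,\mathbb E\min\{\epsilon^2\|x\|^4,\ \|x\|^2\}.\tag{1.1}$$

The second expression involves a fourth moment, which MSS does not control. We prove that (1.1) governs the minimax regret.

**Contributions:**

- **Minimax regret.** For stochastic hybrid systems with observed modes, we prove an $\tilde O(m^{1-2/\alpha}T^{2/\alpha})$ upper bound and a matching lower bound (Theorems 1 and 2). The upper bound needs no continuity of the value function. It depends only on the tail of the policy we compete with.
- **Nearly linear regret from one switch.** Random switching alone admits $\tilde O(\sqrt T)$ regret [1], and we show that controlled switching alone does too (Corollary 2). Together they can force regret $T^{1-\delta}$ for any prescribed $\delta>0$ (Theorem 3).
- **Hidden modes.** The same is true in the model of [1] when the mode is not observed (Theorem 4). Its $\sqrt T$ guarantee therefore cannot be extended to hidden modes under MSS alone.

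## 2 Related Work

Table 1 places our results among the closest regret bounds.

• **Adaptive Control of MJSs:** Certainty equivalence for observed, uncontrolled modes is analyzed in [1, 2, 3]. For hidden modes, [19, 20] characterize adaptive stabilizability. We know of no earlier regret lower bound above $\sqrt T$ in that model.

• **Switched and Nonlinear Systems:** For known models, see [11] on switched LQR and [12] on switching driven by a Markov decision process. Learning results address prediction in piecewise affine systems [13] and identification of the best single mode [14]. The closest regret bound is that of Kakade et al. [10]. It allows nonsmooth dynamics and discrete actions, but it uses episodic resets and requires the episode cost to have a bounded second moment under every policy considered.

• **Heavy Tails:** Power laws in random linear recursions go back to Kesten [15]. Our rate equals that of bandits whose rewards have $\alpha/2$ moments [16]. In those bandits the reward law is nonparametric, and the lower bound hides a rare event. In our examples the law of the bursts is known, and the unknown is a coefficient of a Gaussian linear regression.

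• **Techniques:** We borrow confidence ellipsoids and determinant-based updates from [4, 5], the quadratic exploration bonus from [9], and the fallback to a stabilizing policy from [6]. Gaussian smoothing replaces continuity as in [10]. Lemma 2 adapts the weighted-norm argument of [17]. A weak actuator was used in [7] to prove a $\sqrt T$ lower bound for LQR.

**Table 1:** Regret bounds, omitting logarithmic factors. The cited works use different probabilistic notions of regret.

| Model | Reference | Upper bound | Lower bound |
|---|---|---|---|
| LTI | [4, 7, 8] | $\sqrt T$ | $\sqrt T$ |
| MJS, observed modes | [1, 3] | $\sqrt T$ | $\sqrt T$, from LTI |
| Nonlinear, episodic | [10] | $\sqrt T$ | |
| Switched LQR | **This paper** | $\sqrt{mT}$ | $\sqrt T$, from LTI |
| Stochastic hybrid | **This paper** | $m^{1-2/\alpha}T^{2/\alpha}$ | $m^{1-2/\alpha}T^{2/\alpha}$ |
| MJS with one switch | **This paper** | $T^{2/\alpha}$ | $T^{(2-\beta)/\alpha}$, any $\beta>0$ |
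| MJS, hidden modes | **This paper** | | $T^{2/\alpha}$ |

## 3 Preliminaries and Problem Setup

**Notations:** We write $W(x)=1+\|x\|^2$ and $\|f\|_W=\sup|f|/W$. The standard Gaussian measure is $\nu$. Positive constants $C,c$ may change from line to line. They depend only on $n,p,s,\kappa$ below, and on $\alpha,\mu,\beta$ where these occur. They never depend on $m$ or $T$.

### 3.1 Stochastic Hybrid Systems

The state space $\mathbb R^n$ is partitioned into known Borel *cells*. At time $t$, the controller observes $\xi_t=(x_t,\omega_t)\in\mathbb R^n\times[s]$. It chooses an action $a_t\in[m]$ and an input $u_t\in\mathbb R^p$. Define the regressor $z_t=[1;x_t;u_t]$ and the *label* $e_t=(\text{cell of }x_t,\ \omega_t,\ a_t)$. The system evolves as

$$x_{t+1}=\Theta_{e_t}z_t+w_t,\qquad \mathbb P(\omega_{t+1}=j\mid\text{past})=\mathbf T_{e_t}(j).\tag{3.1}$$

Here $w_t\sim\mathcal N(0,I)$ is independent of the past and of $\omega_{t+1}$. The matrices $\Theta_e$ and the distributions $\mathbf T_e$ are unknown. The stage cost $\ell_e(z)=z^\top M_ez$ is known, and we write $\ell_t=\ell_{e_t}(z_t)$.

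**Assumption 1.** For a known integer $\kappa\ge2$:

(a) $\|\Theta_e\|\le\kappa$ and $I\preceq M_e\preceq\kappa I$ for all $e$. Every cell has $\nu$-measure at least $1/\kappa$.

(b) A known stationary policy $\pi_0$, possibly randomized, satisfies $\|z_t\|^2\le\kappa W(x_t)$. Under $\pi_0$, from every initial state and mode,
$$\mathbb E\|x_t\|^2\le\kappa\big(e^{-t/\kappa}\|x_0\|^2+1\big)\ \text{ for all }t,\qquad \mathbb P(\omega_\kappa=j)\ge1/\kappa\ \text{ for all }j.$$

With one cell and one action, this covers the setting of [1]: an ergodic MJS with positive definite costs and a known mean-square stabilizing gain. One only has to rescale, add a constant to the cost, and take $\kappa$ large. With one cell and one mode, it covers switched LQR.

### 3.2 Adaptive Quadratic Control

Start from $x_0=0$ and a given mode. Let $J_T(\pi)=\mathbb E^\pi\sum_{t<T}\ell_t$. Let $J_T^\star$ be its infimum over all causal policies, which may depend on the true system. For a learner, define
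$$\mathrm{Regret}(T)=J_T(\text{learner})-J_T^\star .$$
Both terms are expectations, so fluctuations of the realized cost do not contribute.

**Definition 1.** A system has *tail index* $\alpha$, with constant $\mu$, if for every $T$ some policy $\pi$ satisfies $J_T(\pi)\le J_T^\star+\mu$ and
$$\frac1T\sum_{t<T}\mathbb P^\pi(\|z_t\|>r)\le\mu r^{-\alpha}\qquad\text{for all }r\ge1.\tag{3.2}$$

A system with tail index $\alpha$ also has every smaller index.

## 4 Adaptive Control for Stochastic Hybrid Systems

The algorithm has one tuning parameter $\lambda\ge\Gamma$, where $\Gamma=\Gamma(n,p,s,\kappa)$ is a sufficiently large constant. Set
$$L=\Gamma\log(T\lambda),\qquad\gamma=1-1/T,\qquad k=\lceil\kappa\log 2\kappa\rceil,$$
$$\mathcal B=\{x:\|x\|^2\le4\kappa\}\ \subset\ \mathcal X=\{x:\kappa W(x)\le\lambda\}.$$
A *return* runs $\pi_0$ until the state is in $\mathcal B$. By Lemma 1, a return from $x$ has expected cost at most $C_0W(x)$, where $C_0$ is determined by $\kappa$.

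For each label $e$, the algorithm records some transitions $(z,x',\omega')$. Let $N_e$ be their number and $\hat{\mathbf T}_e$ the empirical law of $\omega'$. Put
$$V_e=I+\sum zz^\top,\qquad\hat\Theta_e=\Big(\sum x'z^\top\Big)V_e^{-1},\qquad b_e(z)=z^\top V_e^{-1}z.$$
Write $Pf(e,z)=\sum_j\mathbf T_e(j)\,\mathbb Ef(\Theta_ez+w,j)$, and define $\hat P$ in the same way from the estimates.

A *plan* freezes these quantities and forms the modified cost
$$\tilde\ell_e(z)=\ell_e(z)+\|z\|^4/\lambda-\lambda L\,b_e(z).\tag{4.1}$$
It then solves $F=\mathcal TF$, where
$$\mathcal TF(x,i)=\begin{cases}\displaystyle\min_{a,\,u:\ \|z\|^2\le\lambda}\big\{\tilde\ell_e(z)+\gamma\hat PF(e,z)\big\},&x\in\mathcal X,\\[2mm](C_0+1)W(x)+\gamma\inf F,&x\notin\mathcal X.\end{cases}\tag{4.2}$$
The operator $\mathcal T$ is monotone. It is a $\gamma$-contraction in the supremum distance on Borel functions with $F-(C_0+1)W$ bounded, so it has a unique fixed point there. On each cell the expression in braces is continuous in $(x,u)$ and in the estimates, so minimizers can be selected measurably.

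> **Algorithm 1: Adaptive Hybrid LQR** (stopped at time $T$)
>
> 1. **Explore.** While $V_e\not\succeq2\lambda LI$ for some $e$, perform the following round.
>    - Run $\pi_0$ for $k$ steps.
>    - Apply a uniformly random action and $u\sim\mathcal N(0,I)$. Record this transition if $\|z\|^2\le\lambda$.
>    - Make a return.
> 2. **Control.** Repeat the following move.
>    - Compute a plan if there is none, or if some $\det V_e$ has more than doubled since the last one.
>    - Apply the minimizer in (4.2) and record the transition.
>    - If the new state is outside $\mathcal X$, make a return.

### 4.1 Regret Analysis

**Theorem 1 (Upper bound).** Suppose Assumption 1 holds, $T\ge\max\{m,2\}$ and $\lambda\ge\Gamma$. For every causal policy $\pi$,
$$J_T(\text{Algorithm 1})\le J_T(\pi)+Cm\lambda\log^2(T\lambda)+C\sum_{t<T}\mathbb E^\pi\min\Big\{\frac{\|z_t\|^4}{\lambda},\ \|z_t\|^2\Big\}.\tag{4.3}$$
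If the system has tail index $\alpha\in(2,4]$, the choice $\lambda=\Gamma(T/m)^{2/\alpha}$ gives
$$\mathrm{Regret}(T)\le C\,m^{1-2/\alpha}\,T^{2/\alpha}\log^2T.$$

**Proof sketch.** We first show that $h=F-\inf F$ grows at most quadratically, uniformly in $T$. Gaussian smoothing then bounds the error in predicting $h$ by
$$\|z\|^2\sqrt{Lb_e(z)}\le\|z\|^4/\lambda+\lambda Lb_e(z).$$
The cost (4.1) adds the first term and subtracts the second. As a result, the learner's trajectory is charged only for $b_e$, whose sum is logarithmic. The comparator's trajectory is charged only for the quartic term. We therefore never need a bound on the learner's higher moments. The full proof is in Appendix B. ∎

### 4.2 Two Special Cases

A tail index can be deduced from Assumption 1 alone.

**Proposition 1.** There are $\alpha_0\in(2,4]$ and $\mu$, depending only on $n,p,s,\kappa$, such that every system satisfying Assumption 1 has tail index $\alpha_0$ with constant $\mu$. With one cell and one mode, one can take $\alpha_0=4$.

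Combining this with Theorem 1 gives two corollaries.

**Corollary 1 (MSS only).** Under Assumption 1, Algorithm 1 achieves regret $\tilde O(m^{1-2/\alpha_0}T^{2/\alpha_0})$, which is sublinear in $T$.

**Corollary 2 (Switched LQR).** Under Assumption 1 with one cell and one mode, Algorithm 1 achieves regret $O(\sqrt{mT}\log^2T)$ against the optimal joint choice of switching law and input.

## 5 Regret Lower Bounds

Fix $\alpha\in(2,4]$ and put $q=2^{-\alpha}$. All three lower bounds modify the following MJS. It has state $x=(v,y)$, a scalar input and cost $\|z\|^2$, and it starts in mode 4.

| Mode | Mean of next state | Next mode |
|---|---|---|
| 1 (growth) | $(2v,\ 0)$ | 1 with probability $q$, otherwise 2 |
| 2 (actuation) | $(v,\ \theta u)$ | 3 |
| 3 (payoff) | $(v,\ 0)$ | 4 |
| 4 (reset) | $(0,\ 0)$ | 1 |

The chain is ergodic. The open loop is MSS because $4q<1$ and mode 4 erases the state. Only the actuator gain $\theta\in[0,1]$ is unknown.

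### 5.1 State-Dependent Switching

Use the cells $\{vy>0\}$ and $\{vy\le0\}$, and add $v^2\mathbf 1\{vy\le0\}$ to the cost of mode 3. Let the action select one of $m$ actuators, with gains $\theta_1,\dots,\theta_m\in[0,1]$.

**Theorem 2 (Matching lower bound).** These systems satisfy Assumption 1 and have tail index $\alpha$, with $\kappa,\mu$ depending only on $\alpha$. For all $m\ge1$ and $T\ge Cm$, every learner has
$$\mathrm{Regret}(T)\ge c\,m^{1-2/\alpha}T^{2/\alpha}$$
on one of them.

Lighter tails do not improve on the case $\alpha=4$. Taking $\Theta_e=0$ and two modes with different costs embeds a Bernoulli bandit, whose minimax regret is of order $\sqrt{mT}$ for $2\le m\le T$ [21].

### 5.2 One Switch

Return to a single cell. Fix $\beta\in(0,1)$ and put $\Lambda=2^{1/\beta}$. Make three changes to the basic system.

- Mode 3 repeats with probability $1/2$.
- In mode 3, the controller can switch on an amplifier, which changes the mean of the next state to $(v,\Lambda y)$.
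- Modes 3 and 4 have cost $1+2v^2+2y^2-2vy+u^2$.

The switch changes one entry of one state matrix. It affects neither the chain nor the cost matrices.

**Theorem 3 (One switch).** These systems satisfy Assumption 1 and have tail index $\alpha$, with $\kappa,\mu$ depending only on $\alpha,\beta$. For $T\ge C$, every learner has $\mathrm{Regret}(T)\ge c\,T^{(2-\beta)/\alpha}$ for some $\theta\in[0,1]$.

The exponent tends to one as $\alpha\downarrow2$ and $\beta\downarrow0$. Hence the exponent in Corollary 1 cannot be replaced by any universal number below one.

### 5.3 Hidden Modes

Use one cell, one action and the cost $\|z\|^2$. Split modes 2 and 3 of the basic system according to a fair sign $\sigma$, drawn on leaving mode 1. The chain then passes through $2^\sigma,3^\sigma,4$. The mean of the next state is $(v,\sigma\theta u)$ in mode $2^\sigma$, and $(v+\sigma u,0)$ in mode $3^\sigma$.

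This is an ergodic, open-loop MSS system with six modes and $Q=I$, $R=1$. Both the learner and the policies defining $J^\star_T$ now observe only the continuous states.

**Theorem 4 (Hidden modes).** For $T\ge C$, every learner has $\mathrm{Regret}(T)\ge c\,T^{2/\alpha}$ for $\theta=0$ or for $\theta=T^{-1/\alpha}$.

**Proof sketch (Theorems 2–4).** When $\theta=0$, all input energy is wasted. A learner with regret much smaller than $\epsilon^{-2}$ therefore cannot distinguish this case from $\theta=\epsilon$. Within $T$ steps, $|v|$ reaches order $T^{1/\alpha}$. At such a time, moving $y$ by a constant saves order $v^2$ in Theorems 2 and 4, and order $|v|^{2-\beta}$ in Theorem 3. We choose $\epsilon$ so that this saving is a large multiple of $\epsilon^{-2}$. The full proofs are in Appendix C. ∎

## 6 Conclusions and Discussion

For stochastic hybrid systems with observed modes, a mean-square stabilizing policy suffices for sublinear regret, but it guarantees no universal exponent below one. The minimax exponent is set by the tail of the optimal closed loop, and it reaches $1/2$ at tail index four.

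Our bounds are sharp, up to logarithms, in $T$ and $m$. We have not optimized the constants, which can be exponential in the other parameters. Algorithm 1 uses $T$ and $\alpha$ for tuning, and we make no claim that (4.2) can be solved efficiently in high dimension. For hidden modes we prove only the lower bound.

## Appendix A Preliminaries

We use one fact from dynamic programming [18]. Consider a Borel decision process in which, at each state, the cost is nonnegative and inf-compact in the control, and the transition law is setwise continuous in the control. Then the finite-horizon and discounted value functions are Borel, satisfy their optimality equations, and admit Borel minimizers. System (3.1) meets these conditions.

Let $P_0$ be the transition operator under $\pi_0$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$\mathbb P(y+w\in G)\ge e^{-\|y-y'\|^2}\,\mathbb P(y'+w\in G)^2.\tag{A.1}$$

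**Lemma 1.** The following hold under $\pi_0$.

(i) There is a function $U$ with $\|x\|^2\le U\le CW$ and $P_0U\le U-\|x\|^2/2+\kappa$.

(ii) A return from $x$ ends almost surely and has expected cost at most $C_0W(x)$.

(iii) If $x_0\in\mathcal B$, then $\mathbb P(x_k\in G,\ \omega_k=j)\ge c\,\nu(G)^2$ for every Borel set $G$ and mode $j$.

*Proof.* The choice of $k$ gives
$$\mathbb E\|x_k\|^2\le\|x_0\|^2/2+\kappa.\tag{A.2}$$
Hence $U(\xi)=\sum_{t<k}\mathbb E_\xi\|x_t\|^2$ satisfies (i).

Outside $\mathcal B$ we have $P_0U\le U-W/8$, and the stage cost lies in $[1,\kappa^2W]$. Summing until $\mathcal B$ is reached bounds the expected cost by $8\kappa^2U$. This proves (ii).

For (iii), $k\ge\kappa$ and the Markov property give $\mathbb P(\omega_k=j)\ge1/\kappa$. Since $\mathbb E\|z_{k-1}\|^2\le C$, the event $\{\omega_k=j,\ \|z_{k-1}\|\le C'\}$ has probability at least $1/(2\kappa)$ for a suitable $C'$. The noise $w_{k-1}$ is independent of $(\omega_k,e_{k-1},z_{k-1})$. Apply (A.1) with $y'=0$. ∎

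The next lemma bounds relative value functions without using continuity.

**Lemma 2.** Let $h\ge0$ be Borel, with $\|h\|_W<\infty$ and $h\le P_0h+DW$ for some $D\ge0$. Suppose $\mathbb Eh(y+w,j)\le K$ for some mode $j$ and some $y$ with $\|y\|\le K$. Then $\|h\|_W\le C_K(1+D)$, where $C_K$ also depends on $K$.

*Proof.* Let $G=\{x:h(x,j)\le2K\}$. Markov's inequality and (A.1) give $\nu(G)\ge e^{-K^2}/4$. By Lemma 1(iii), there is $\delta\in(0,1]$, depending on $K$, such that $\mathbb P(\xi_k\in G\times\{j\})\ge\delta$ from every state in $\mathcal B$.

Put $\eta=\delta/(2\kappa)$ and $H=\sup h/(1+\eta\|x\|^2)<\infty$. Iterating the hypothesis $k$ times and using (A.2),
$$h(\xi)\le CDW(x)+2K+H\big[1-\delta\mathbf 1_{\mathcal B}(x)+\eta\|x\|^2/2+\eta\kappa\big].$$
On $\mathcal B$, the bracket is at most $(1-\delta/2)(1+\eta\|x\|^2)$. Off $\mathcal B$, it is at most $1+\frac34\eta\|x\|^2$, and $\eta\|x\|^2>2\delta$. In both cases it is at most $\rho(1+\eta\|x\|^2)$, where
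$$\rho=\max\Big\{1-\frac\delta2,\ \frac{2+3\delta}{2+4\delta}\Big\}<1.$$
Thus $H\le CD/\eta+2K+\rho H$. The claim follows because $\|h\|_W\le H$. ∎

## Appendix B Proofs of the Results on Adaptive Control

In Lemmas 3–5, constants do not depend on $\Gamma$, provided $\Gamma$ is large enough. There are at most $\kappa sm$ labels. Every recorded regressor has $\|z\|^2\le\lambda$, so up to time $T$,
$$\log\det V_e\le C\log(T\lambda).\tag{B.1}$$
Call a state and a choice $(a,u)$ *feasible* if $x\in\mathcal X$ and $\|z\|^2\le\lambda$. The choices of $\pi_0$ on $\mathcal X$ are feasible. Every plan has $V_e\succeq2\lambda LI$, so feasible choices satisfy
$$Lb_e(z)\le\tfrac12,\qquad\tfrac12\|z\|^2\le\tilde\ell_e(z)\le(\kappa+1)\|z\|^2.\tag{B.2}$$

### B.1 Exploration and Identification

**Lemma 3.** The exploration phase has expected cost at most $Cm\lambda L$.

*Proof.* Let the phase run to completion, even beyond time $T$. Each round starts in $\mathcal B$ and has conditional expected cost at most $C$. It remains to bound the expected number of rounds.

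Let $(x,u)$ be standard Gaussian and let $\phi$ be a unit vector. Then $\phi^\top z\sim\mathcal N(\phi_1,1-\phi_1^2)$, and this law has density at most one on $[-\frac14,\frac14]$. Put $c_1=1/(8\kappa)$, and choose $K$ with $\mathbb P(\|z\|>K)\le1/(4\kappa)$. For each cell, the set
$$\{(x,u):\ x\text{ is in the cell},\ \|z\|\le K,\ |\phi^\top z|\ge c_1\}$$
has Gaussian measure at least $1/(2\kappa)$.

Let $E_{e,\phi}$ be the event that the random step of a round has label $e$, $\|z\|\le K$ and $|\phi^\top z|\ge c_1$. Apply Lemma 1(iii) for fixed $u$, and then Jensen's inequality. This shows that $E_{e,\phi}$ has conditional probability at least $c/m$ in every round. Such steps are recorded once $\Gamma\ge K^2$.

Let $\phi$ range over a $c_1/(2K)$-net of the unit sphere, of size at most $C$. Put $N=\lceil8\lambda L/c_1^2\rceil$. When each $E_{e,\phi}$ has occurred $N$ times, we have $V_e\succeq(Nc_1^2/4)I\succeq2\lambda LI$ for all $e$. By Chernoff's bound, this fails after $r\ge2mN/c$ rounds with probability at most $Cm\,e^{-cr/(8m)}$. The expected number of rounds is therefore at most $Cm(N+\log2m)\le Cm\lambda L$. ∎

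Call a plan *accurate* if, for all $e$ and all $z=[1;x;u]$,
$$\|(\hat\Theta_e-\Theta_e)z\|^2+\|\hat{\mathbf T}_e-\mathbf T_e\|_1^2\le C_1\log(T\lambda)\,b_e(z).\tag{B.3}$$

**Lemma 4.** For a suitable $C_1$, all plans are accurate with probability at least $1-1/(T\lambda)$. For an accurate plan, a feasible choice and a Borel function $f$,
$$|\gamma\hat Pf-Pf|\le\varepsilon\|f\|_W\,\|z\|^2\sqrt{Lb_e(z)},\qquad\text{where }\varepsilon=C\Gamma^{-1/2}.\tag{B.4}$$

*Proof.* Theorem 2 of [5] concerns ridge regression with predictable regressors and conditionally 1-sub-Gaussian noise. It states that, with probability at least $1-\delta$, at all times,
$$\|V^{1/2}(\hat\theta-\theta)\|\le\sqrt{\log\det V+2\log(1/\delta)}+\|\theta\|.$$
Whether a transition is recorded is decided before its outcome. So we may apply this bound to each row of each $\Theta_e$. A union bound, (B.1) and $m\le T$ control the first term of (B.3).

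The successive next modes recorded at label $e$ are independent draws from $\mathbf T_e$. Hoeffding's inequality and a union bound over labels, coordinates and sample sizes bound the second term by $C\log(T\lambda)/(1+N_e)$. The first coordinate of $z$ is one, so Cauchy–Schwarz gives $1\le(V_e)_{11}b_e(z)=(1+N_e)b_e(z)$. This proves the first claim.

For a feasible choice, (B.2) and (B.3) give $\|(\hat\Theta_e-\Theta_e)z\|\le1$. The function $y\mapsto\mathbb Ef(y+w,j)$ has gradient $\mathbb E[wf(y+w,j)]$. Both the function and its gradient are bounded by $C\|f\|_WW(y)$. Hence
$$|\gamma\hat Pf-Pf|\le C\|f\|_W\|z\|^2\Big(\|(\hat\Theta_e-\Theta_e)z\|+\|\hat{\mathbf T}_e-\mathbf T_e\|_1+\frac1T\Big).$$
Now use (B.3) and $b_e(z)\ge1/(1+T)\ge T^{-2}$. ∎

### B.2 Analysis of a Single Plan

By (B.2), $F\ge0$. Put $g=(\inf F)/T$ and $h=F-\inf F$. Equation (4.2) becomes
$$g+h=\min\{\tilde\ell+\gamma\hat Ph\}\ \text{ on }\mathcal X,\qquad g+h=(C_0+1)W\ \text{ off }\mathcal X.\tag{B.5}$$

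**Lemma 5.** Every accurate plan has $0\le g\le C$ and $0\le h\le CW$.

*Proof.* We first bound $g$ by a supersolution. Take $\Gamma$ so large that $\varepsilon\kappa\|U\|_W\le1/4$. Set
$$A=\max\{4\kappa(\kappa+1),\,C_0+1\},\qquad A'=A(\kappa+1+\|U\|_W),\qquad\bar F=A(U+1)+A'T.$$
On $\mathcal X$, bound the minimum in (4.2) by the average over the choices of $\pi_0$. Lemma 1(i), (B.2) and (B.4) give
$$\mathcal T\bar F-\bar F\le\kappa(\kappa+1)W+A\big(-W/4+\kappa+\tfrac12\big)-A'\le0.$$
Off $\mathcal X$, the inequality $\mathcal T\bar F\le\bar F$ follows from $U+1\ge W$ and $\inf\bar F\le A(\|U\|_W+1)+A'T$. The iterates of $\mathcal T$ starting from $\bar F$ therefore decrease to $F$. Thus $F\le\bar F$ and $g\le C$.

Choose $\xi$ with $h(\xi)\le1$. Off $\mathcal X$ we have $h\ge\Gamma/\kappa-g>1$, so this state lies in $\mathcal X$. Its minimizer satisfies $\frac12\|z\|^2+\frac12\hat Ph\le g+1$. Hence $y=\hat\Theta_ez$ and some mode $j$ meet the last hypothesis of Lemma 2, with $K\le C$.

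Next, average (B.5) over the choices of $\pi_0$ and use (B.4). On $\mathcal X$ this gives
$$h\le P_0h+C(1+\varepsilon\|h\|_W)W.$$
Off $\mathcal X$, the same inequality is immediate from (B.5). Lemma 2 yields $\|h\|_W\le C(1+\varepsilon\|h\|_W)$. The norm is finite, so the claim follows for large $\Gamma$. ∎

We now fix $\Gamma$ large enough that $\varepsilon\|h\|_W\le1$ for every accurate plan. For feasible choices, (B.4) then gives
$$|\gamma\hat Ph-Ph|\le\|z\|^4/\lambda+\lambda Lb_e(z).\tag{B.6}$$
We also require $\Gamma/\kappa\ge g+\sup_{x\in\mathcal B}h$, which Lemma 5 permits. A return from a state $\xi$ outside $\mathcal X$ then satisfies
$$\mathbb E[\text{cost of the return}+h(\text{final state})]\le C_0W(x)+\sup_{x'\in\mathcal B}h\le h(\xi).\tag{B.7}$$

Write $\Psi(z)=\min\{\|z\|^4/\lambda,\ \|z\|^2\}$.

**Lemma 6.** For every accurate plan and every causal policy $\pi$,
$$Tg\le J_T(\pi)+C\sum_{t<T}\mathbb E^\pi\Psi(z_t)+C.$$

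*Proof.* For feasible choices, (B.5) and (B.6) give $g+h\le\ell+2\Psi+Ph$. Every other choice has $\|z\|^2>\lambda/\kappa$, so $g+h\le C\|z\|^2\le C\kappa\Psi$. Since $Ph\ge0$, all choices satisfy
$$g+h\le\ell+C\Psi+Ph.\tag{B.8}$$

Hold the plan fixed and run $\pi$ on a separate copy of the system. Let $d_t=\mathbb E^\pi[\ell_t+C\Psi(z_t)]$, which we may assume finite. If $d_t>g$ for all $t<T$, we are done. Otherwise let $\tau<T$ be the last time with $d_\tau\le g$. Summing (B.8) over $t<\tau$ gives
$$\tau g\le\sum_{t<\tau}d_t+\mathbb E^\pi h(\xi_\tau)\le\sum_{t<\tau}d_t+Cd_\tau\le\sum_{t<\tau}d_t+C.$$
Add the inequalities $g<d_t$ for $\tau<t<T$, and $g\le C$ for $t=\tau$. ∎

### B.3 Proof of Theorem 1

Consider a move from $\xi$ to $\xi'$, including its return if there is one. Under an accurate plan, (B.7), (B.5) and (B.6) give
$$\mathbb E[\text{cost of the move}+h(\xi')\mid\text{past}]\le\ell+Ph\le h(\xi)+g+2\lambda Lb_e(z).\tag{B.9}$$
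At most $T$ moves start before time $T$. Completing the last one can only increase the cost. Sum (B.9) over the moves that precede the first inaccurate plan. There are three contributions.

- The terms $g$ total at most the right side of Lemma 6.
- The terms $h(\xi)-h(\xi')$ telescope within each plan. Plans start in $\mathcal X$, so each contributes at most $C\lambda$. By (B.1), there are at most $Cm\log(T\lambda)$ plans.
- Let $V$ be the current Gram matrix of label $e$. It dominates the frozen one and has at most twice its determinant, so it is at most twice the frozen matrix. Since $z^\top V^{-1}z\le1$, we get $b_e(z)\le2z^\top V^{-1}z\le4\log(1+z^\top V^{-1}z)$. The logarithm is the increment of $\log\det V$. Thus $\sum b_e(z)\le Cm\log(T\lambda)$.

Under any plan, a move has conditional expected cost at most $C\lambda$, by feasibility and Lemma 1(ii). By Lemma 4, the moves from the first inaccurate plan onward contribute at most $C$ in expectation. Adding the exploration cost from Lemma 3 proves (4.3).

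Finally, take $\pi$ from Definition 1. Integrating its tail bound gives
$$\frac1T\sum_{t<T}\mathbb E^\pi\Psi(z_t)\le\frac1\lambda+\frac{2\mu}\lambda\int_1^\lambda y^{1-\alpha/2}dy+\mu\int_\lambda^\infty y^{-\alpha/2}dy\le C\lambda^{1-\alpha/2}\log\lambda.$$
For $\lambda=\Gamma(T/m)^{2/\alpha}$ we have $T\lambda^{1-\alpha/2}\le m\lambda$, and the regret bound follows. ∎

### B.4 Proof of Proposition 1

For bounded $T$, the policy $\pi_0$ meets Definition 1. Assume $T$ is large.

Let $F$ now be the optimal $\gamma$-discounted cost of the true system, with no constraints, and define $g,h$ as before. Using $\pi_0$ gives $F\le C(W+T)$. Hence $g\le C$ and $\|h\|_W<\infty$. The optimality equation is $g+h=\min\{\ell+\gamma Ph\}$. It implies $h\le P_0h+\kappa^2W$. A state with $h\le1$ supplies the other hypothesis of Lemma 2, as in Lemma 5. So $h\le CW$. The proof of Lemma 6, with $\Psi=0$, gives $Tg\le J_T^\star+C$.

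Let $\pi$ select the minimizer. Under $\pi$,
$$W\le\|z\|^2\le g+h\le CW,\qquad Ph\le g+h-(1-C/T)\ell.$$
Summing the second inequality gives $J_T(\pi)\le Tg+C\le J_T^\star+C$. For $Y_t=g+h(\xi_t)$, it also gives
$$\mathbb E[Y_{t+1}\mid\xi_t]\le(1-2c)Y_t+C.\tag{B.10}$$

Let $\varrho=Y_{t+1}/Y_t$, and condition on $\xi_t$. We always have $\mathbb E\varrho^2\le C$. When $Y_t$ exceeds a constant, we have $\mathbb E\varrho\le1-c$. In that case Hölder's inequality gives, for a small constant $\eta\in(0,1]$,
$$\mathbb E\varrho^{1+\eta}\le(\mathbb E\varrho)^{1-\eta}(\mathbb E\varrho^2)^\eta\le1-c/2.$$
Therefore $\sup_t\mathbb EY_t^{1+\eta}\le C$, and the system has tail index $2+2\eta$.

Now suppose there is one cell and one mode. We claim that for each $\delta\in(0,1)$,
$$h(x+d)\le h(x)+C\delta W(x)+C_\delta W(d).\tag{B.11}$$
Choose $N$ with $(1-2c)^N\le\delta$. Run $\pi$ from $x$ for $N$ steps. Apply the same actions, inputs and noise to a primed copy started at $x+d$. The states differ by at most $\kappa^t\|d\|$ at time $t$, so $\ell_t'\le(1+\delta)\ell_t+C_\delta\|d\|^2$. The optimality equation gives
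$$h(x+d)-h(x)\le\mathbb E\sum_{t<N}\gamma^t(\ell_t'-\ell_t)+\mathbb Eh(x_N').$$
By (B.10), $\mathbb E\sum_{t<N}\ell_t\le C(W(x)+N)$ and $\mathbb Eh(x_N')\le C\delta W(x)+C_\delta W(d)$. This proves (B.11).

Apply (B.11) in both directions between $\Theta_ez$ and $\Theta_ez+w$. The conditional variance of $\varrho$ is then at most $C\delta^2+C_\delta Y_t^{-2}$. Choose $\delta$ small. For $Y_t$ above a constant, we obtain $\mathbb E\varrho^2\le(1-c)^2+\operatorname{Var}\varrho\le1-c$. Hence $\sup_t\mathbb EY_t^2\le C$, which gives tail index four. ∎

## Appendix C Proofs of the Lower Bounds

We may assume that the learner has finite expected cost. In Sections 5.1 and 5.2, Assumption 1 holds for the policy with zero input and the amplifier off.

### C.1 Supporting Lemmas

In Sections 5.1 and 5.2, the process $(\omega_t,v_t)$ does not depend on the policy or on the gains. The same process arises in Section 5.3 under zero input, if signs are ignored. A *cycle* runs from just after one reset through the next. The cycles of this process are i.i.d. An *$r$-burst* is a time with $\omega_t=2$ and $r\le|v_t|\le6r$.

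**Lemma 7.** The following hold, with constants depending only on $\alpha$.

(i) For $r\ge1$, the expected number of steps in a cycle with $|v|>r$ is at most $Cr^{-\alpha}$. Hence $\sum_{t<T}\mathbb P(|v_t|>r)\le CTr^{-\alpha}$.

(ii) For $r\ge2$, each time $t\ge C+\log_2r$ is an $r$-burst with probability at least $cr^{-\alpha}$.

(iii) Let $d\ge1$, $T\ge Cd$ and $r=c(T/d)^{1/\alpha}$. With probability at least $3/4$, at least $d$ times $t\le T/2$ are $r$-bursts.

*Proof.* Condition on the modes. After $j$ doublings and $i$ further steps of a cycle, $v$ is centered Gaussian with variance in $[4^j,\ 2\cdot4^j+i]$. A cycle contains such a step with probability at most $Cq^j2^{-i}$. With $\zeta\sim\mathcal N(0,1)$, the expected number in (i) is at most
$$C\sum_{i,j\ge0}2^{-i-\alpha j}\,\mathbb P\big(2^{j+1}\sqrt{1+i}\,|\zeta|>r\big)\le Cr^{-\alpha}\sum_{i\ge0}2^{-i}(1+i)^{\alpha/2}\,\mathbb E|\zeta|^\alpha\le Cr^{-\alpha}.$$
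At most $T$ cycles start before time $T$, so (i) follows.

Let $j=\lceil\log_2r\rceil$. A cycle has exactly $j$ doublings with probability $q^{j-1}(1-q)\ge\frac34r^{-\alpha}$. The standard deviation of $v$ in mode 2 then lies in $[r,3r]$, so an $r$-burst occurs with conditional probability at least $1/4$. By ergodicity, $\mathbb P(\omega_{t-j-1}=4)\ge c$ when $t-j\ge C$. This gives (ii).

The mean cycle length is at most six. By Markov's inequality, the first $\lfloor T/96\rfloor$ cycles end by time $T/2$ with probability at least $7/8$. Their number of $r$-bursts is binomial, with mean at least $32d$ for suitable constants in (iii). By Chebyshev's inequality, it is at least $d$ with probability at least $7/8$. ∎

When modes are observed, define the *gap* of a decision as its stage cost plus the expected optimal cost-to-go, minus the optimal value of the current state. Gaps are nonnegative. Their sum $\Sigma$ has expectation $\mathrm{Regret}(T)$, by telescoping.

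Partition the actions into $d$ groups. In system $0$, all gains are zero. In system $i\in[d]$, the gain $\theta_a$ is $\epsilon$ for actions in group $i$, and zero otherwise.

**Lemma 8.** Take $T$ and $r$ as in Lemma 7(iii). Suppose that, in each system $i\ge1$, every decision with $|\theta_{a_t}u_t|\le1$ at an $r$-burst $t\le T/2$ has gap at least $\epsilon^{-2}$. Then, on one of the $d+1$ systems,
$$\mathbb P\big(\Sigma\ge d\epsilon^{-2}/32\big)\ge1/32.$$
In particular, $\mathrm{Regret}(T)\ge d\epsilon^{-2}/1024$ on that system.

*Proof.* Put $I_i=\epsilon^2\sum_{t<T}u_t^2\,\mathbf 1\{\omega_t=2,\ a_t\in\text{group }i\}$. In system $0$ the input does not affect the dynamics, so $\Sigma\ge\epsilon^{-2}\sum_iI_i$. Suppose the conclusion fails for system $0$. Then $\sum_i\mathbb E_0\min\{1,I_i\}\le d/16$. Fix $i$ with $\mathbb E_0\min\{1,I_i\}\le1/16$.

Modify the learner so that it uses zero inputs from the first step at which $I_i$ would exceed one. By the chain rule for Gaussian observations, the relative entropy of its trajectory law under system $0$ with respect to system $i$ is at most $\frac12\mathbb E_0\min\{1,I_i\}$. Here the trajectory includes the learner's random seed. By Pinsker's inequality, the total variation distance is at most $1/8$.

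Consider the event that the modification never takes effect and at least $d$ times $t\le T/2$ are $r$-bursts. Under system $i$, it has probability at least $\frac34-\frac1{16}-\frac18>\frac12$. On this event the original learner has $\Sigma\ge d\epsilon^{-2}$. ∎

### C.2 Proof of Theorem 2

A decision in mode 2 affects only the terms
$$u^2+y'^2+v'^2\mathbf 1\{v'y'\le0\},\tag{C.1}$$
where $(v',y')$ is the next state. Comparing with $u=0$ shows that an optimal decision has $u^2\le1+v^2$. In the other modes the optimal input is zero. Since $|y_{t+1}|\le|u_t|+\|w_t\|$, Lemma 7(i) gives tail index $\alpha$.

Apply Lemma 8 with $d=m$, singleton groups and $\epsilon=20/r$. For $T\ge Cm$ we have $\epsilon\le1$.

If $|\theta_au|\le1$, each sign of $y'$ has probability at least $0.15$. Since $v'$ and $y'$ are independent, (C.1) has expectation at least $1+0.15(1+v^2)$.

Using the effective actuator with $u=3\,\mathrm{sign}(v)/\epsilon$ instead gives expectation at most
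$$9\epsilon^{-2}+10+0.002(1+v^2)+\tfrac12.$$
The last two terms account for $y'$ and $v'$, respectively, having the opposite sign to $v$.

At an $r$-burst, the gap is therefore at least $0.14r^2-19\epsilon^{-2}\ge\epsilon^{-2}$. Lemma 8 gives regret at least $cmr^2\ge c'\,m^{1-2/\alpha}T^{2/\alpha}$. ∎

### C.3 Proof of Theorem 3

Consider a visit to mode 2 with first coordinate $v$. Number the remaining steps of the cycle by $j=0,1,\dots$, with states $(v_j,y_j)$. Step $j$ exists with probability between $2^{-j}$ and $2^{1-j}$. Inputs in these steps have no effect on the state, so their optimal value is zero. The controllable part of the cost is then $u^2-2G$, where
$$G=\sum_jy_j(v_j-y_j)$$
and the sum is cut off at the horizon.

*Tail index.* We have $y_j(v_j-y_j)\le v_j^2/4$, so $\mathbb EG\le C(1+v^2)$ under any policy. Zero input with the amplifier off gives $\mathbb EG\ge-3$. Hence an optimal input has $u^2\le C(1+v^2)$.

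If the amplifier is used at $(v,y)$ in mode 3 before the last time step, the next term of $G$ has mean $\Lambda yv-\Lambda^2y^2-1$. The later terms total at most $C(1+v^2)$ in expectation. By the same comparison, an optimal policy amplifies only if $\Lambda|y|\le C(1+|v|)$. Thus $|y_{t+1}|\le C(1+|v_t|)+\|w_t\|$, and Lemma 7(i) gives tail index $\alpha$.

*A small input gains little.* Suppose $|\theta u|\le1$ and $|v|\ge1$. Let $\zeta_i$ be the noise entering $y_i$. Under any switching, $|y_j|\le\Lambda^jY$, where $Y=1+\sum_{i\ge0}\Lambda^{-i}|\zeta_i|$. The variable $Y$ has mean at most three and is independent of the modes and of $(v_j)$. Since $y(v-y)\le\min\{|yv|,v^2\}$,
$$\mathbb EG\le\sum_{j\ge0}2^{1-j}\min\big\{3\Lambda^j\sqrt{v^2+j+1},\ v^2+j+1\big\}\le C+C\sum_{j\ge0}2^{-j}\min\{\Lambda^j|v|,\ v^2\}.$$
The additive constant covers the terms with $j+1>v^2$. Split the last sum where $\Lambda^j$ passes $|v|$. Because $\Lambda=2^{1/\beta}>2$, both parts are geometric, and
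$$\mathbb EG\le C_2|v|^{2-\beta}.\tag{C.2}$$

*A larger input gains more.* Let $\theta=\epsilon$. Choose $K\ge2$ with $K^\beta\ge8\Lambda(C_2+3)$, and suppose $|v|\ge4K$. Apply $u=K\,\mathrm{sign}(v)/\epsilon$. Put $\eta_j=\Lambda^jK/|v|$, and let $N$ be the largest integer with $\eta_N\le1/4$. Amplify at steps $j<N$ only. At an $r$-burst $t\le T/2$, we have $N\le\log_2(6r)$, so step $N$ lies within the horizon for large $T$.

For $j\le N$, $y_j$ equals $\eta_jv$ plus centered noise independent of $v_j$. This noise has variance at most $2\Lambda^{2j}\le\eta_j^2v^2$. Given that step $j$ exists,
$$\mathbb E\,y_j(v_j-y_j)\ge\eta_jv^2-2\eta_j^2v^2\ge\eta_jv^2/2.$$
The steps after $N$ contribute at least $-2$ in total. Moreover, $\eta_N>1/(4\Lambda)$ and $2^{-N}=\Lambda^{-N\beta}\ge(K/|v|)^\beta$. Keeping only step $N$ among the earlier steps, we get
$$\mathbb EG\ge\frac{K^\beta}{8\Lambda}|v|^{2-\beta}-2\ge(C_2+1)|v|^{2-\beta}.\tag{C.3}$$

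Apply Lemma 8 with $d=1$ and $\epsilon=Kr^{\beta/2-1}$. For large $T$, we have $\epsilon\le1$ and $r\ge4K$. By (C.2) and (C.3), the relevant gap is at least $2r^{2-\beta}-K^2\epsilon^{-2}\ge\epsilon^{-2}$. The regret is therefore at least $cr^{2-\beta}\ge c'\,T^{(2-\beta)/\alpha}$. ∎

### C.4 Proof of Theorem 4

Put $\epsilon=T^{-1/\alpha}$. Let $\chi_t$ indicate that $\omega_t\in\{2^+,2^-\}$, with $\chi_{-1}=0$. Let $\sigma_t$ be the sign of the current cycle. The zero policy has a cost $J^0$ that does not depend on $\theta$.

Inputs affect $v_t$ only when $\omega_t=4$, and an input affects only the next state. Expanding the squares gives, for every policy,
$$J_T-J^0=\mathbb E\sum_{t<T}u_t^2+\mathbb E\sum_{t<T-1}\Big[\chi_t\theta^2u_t^2+\chi_{t-1}\big(u_t^2+2\sigma_tv_tu_t\big)\Big].\tag{C.4}$$

*A bound for every policy.* Suppose $\chi_t=1$ and $t+1<T-1$. Condition on the policy's seed, the observations and the unsigned modes through time $t+1$. The posterior mean of the sign is $\hat\sigma=\tanh(\theta u_ty_{t+1})$. The terms of (C.4) at time $t+1$ have conditional mean
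$$2u_{t+1}^2+2\hat\sigma v_{t+1}u_{t+1}\ge-\hat\sigma^2v_{t+1}^2/2.$$
Given the same information through time $t$, the variables $\hat\sigma$ and $v_{t+1}$ are independent. Since $|\tanh y|\le\min\{1,|y|\}$, we also have $\mathbb E\hat\sigma^2\le2\min\{1,\theta^2u_t^2\}$. Therefore
$$J_T-J^0\ge\mathbb E\sum_{t<T}\chi_t\Big[u_t^2-(1+v_t^2)\min\{1,\theta^2u_t^2\}\Big].\tag{C.5}$$
Let $I=\epsilon^2\sum_{t<T}\chi_tu_t^2$. For $\theta=0$, (C.5) shows that the zero policy is optimal and that $\mathrm{Regret}(T)\ge\epsilon^{-2}\mathbb E_0I$.

*A good policy for $\theta=\epsilon$.* Fix $K\ge1$ and $\eta\in(0,1]$, and put $r=K/\epsilon$. At each even time $t\le T-3$ with $|v_t|\ge r$, use
$$u_t=1/\epsilon,\qquad u_{t+1}=-\eta\,v_t\,\mathrm{sign}(y_{t+1}).$$
All other inputs are zero. This policy does not observe the modes.

For such a pair, the terms of (C.4) at time $t$ are at most $4v_t^2/K$. When $\chi_t=1$, the conditional mean of $\sigma_t\,\mathrm{sign}(y_{t+1})$ is $\mathbb P(|\zeta|\le1)>1/2$, where $\zeta\sim\mathcal N(0,1)$. So the terms at time $t+1$ have conditional mean at most $(2\eta^2-\eta\chi_t)v_t^2$.

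The policy has $|u_t|\le|v_t|+|v_{t-1}|$. It changes $v$ only in mode 4, by an input chosen in mode $3^\pm$. Hence the bound on $\sum_t\mathbb P(|v_t|>r)$ in Lemma 7(i) remains valid at every level $r\ge1$, with a constant independent of $K$ and $\eta$. Integrating it, and using Lemma 7(ii), we obtain for large $T$
$$\sum_{t<T}\mathbb E\,v_t^2\mathbf 1\{|v_t|\ge r\}\le C_3Tr^{2-\alpha},\qquad\sum_{t\le T-3,\ t\text{ even}}\mathbb E\,\chi_tv_t^2\mathbf 1\{|v_t|\ge r\}\ge c_3Tr^{2-\alpha}.$$
The policy therefore has
$$J_T-J^0\le\big[(4/K+2\eta^2)C_3-\eta c_3\big]Tr^{2-\alpha}.$$
Choose $\eta$ small and then $K$ large, so that the bracket is negative. Since $T\epsilon^\alpha=1$, there is $c_4>0$ with
$$J_T^\star\le J^0-c_4\epsilon^{-2}\qquad\text{for }\theta=\epsilon.\tag{C.6}$$

*The learner misses this saving.* Suppose the learner's regret at $\theta=0$ is at most $\delta\epsilon^{-2}$. Then $\mathbb E_0I\le\delta$. The relative entropy between the two trajectory laws, including the hidden modes, is $\mathbb E_0I/2$. Pinsker's inequality gives $\mathbb E_\epsilon\min\{1,I\}\le\delta+\sqrt\delta$.

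Take $\theta=\epsilon$ in (C.5). Terms with $1+v_t^2\le\epsilon^{-2}$ are nonnegative. Let $N$ count the other times with $\chi_t=1$. Each cycle has at most one such time, and $v_t$ at that time does not depend on the policy. By Lemma 7(i), $N$ is dominated by a binomial variable with $T$ trials and success probability $C\epsilon^\alpha=C/T$. Hence $\mathbb EN^2\le C$.

Fix $R\ge1$. By Lemma 7(i), the terms with $1+v_t^2>R\epsilon^{-2}$ contribute at least $-CR^{1-\alpha/2}\epsilon^{-2}$ in expectation. The remaining terms total at least $-R\epsilon^{-2}N\min\{1,I\}$. By Cauchy–Schwarz,
$$J_T(\text{learner})-J^0\ge-C\epsilon^{-2}\Big(R^{1-\alpha/2}+R\,(\delta+\sqrt\delta)^{1/2}\Big).$$
Choose $R$ large and then $\delta$ small, so that the right side is at least $-c_4\epsilon^{-2}/2$. By (C.6), the regret at $\theta=\epsilon$ is then at least $c_4\epsilon^{-2}/2$. One of the two regrets is therefore at least $\min\{\delta,c_4/2\}\,T^{2/\alpha}$. ∎
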